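# Pulse Trains versus Arbitrary Inputs: Sharp Energy Bounds for Koopman-Based Control of Monotone Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sootla, Mauroy and Ernst used the Koopman operator to reduce minimum-time convergence of a monotone system under an energy budget to a static program. Their optimum is taken over single rectangular pulses. We extend the program to trains of $N$ pulses and compare it with the optimum over all measurable inputs with values in $[0,M]$. We assume a regularity condition on the dominant eigenfunction and a one-sided Lie bracket inequality with constant $L$. For an input added to one species, $L$ is a bound on the decay rate of that species. Suppose that the target can be reached before time $T$ with energy $E$. For $N\ge 2LT\ge2$, the static program is at least as fast as every input of energy $E$ once its budget is raised by $7(MLT^2/N)\log_2(4N/(LT))$. This is optimal over the class up to an absolute constant, logarithm included. If the vector field is convex in the input, then $N+1$ pulses and the budget $(MN/L)\ln\big(1+\frac{E}{MT}(e^{LT/N}-1)\big)$ suffice. For $E<MT$ and any smaller budget, $N$ pulses may fail to switch a planar bistable system at all.

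## I. Introduction

An inducer in a cell culture is much easier to deliver in a few pulses than along a prescribed curve, and its total dose is usually limited. Pulse-based control is therefore a natural way to switch genetic circuits. The designer then needs to know how much performance is lost by using pulses.

Sootla, Mauroy and Ernst [1] studied the problem of steering a monotone system to an isostable in minimum time with a given $\mathbb L_1$ (energy) budget. Their main result [1, Theorem 1] finds the best single pulse by a static program built from the dominant Koopman eigenfunction. It also shows that one of the two constraints of the program is active at the optimum. They prove optimality among all inputs only when there is no budget.

In this paper we remove the restriction to pulses from the set of competing inputs. We consider monotone systems with a bounded scalar input that satisfy a one-sided bracket inequality with constant $L$. We show that any input can be replaced by a train of $N$ pulses whose trajectory lies above the original one at all times. The replacement loses no time, and we determine how much energy it costs in the worst case:

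- For general dependence on the input, the extra energy is of order $(\log N)/N$.
- For vector fields convex in the input, including control-affine ones, it is of order $1/N$ and is given by a formula that is exact up to one pulse.

The bounds depend on the vector field only through $L$. They involve neither the state dimension nor a Lipschitz constant.

*Related Work.* Switching by a single pulse was studied in [2], [3], and the program of [1] was extended to uncertain parameters in [4]. Conditions under which a constrained monotone problem favors the largest feasible input are given in [5], [6]. Optimal impulses for scalar time-periodic bistable equations are found in [7]. These works do not bound the loss caused by a limited number of pulses.

Approximation by simple controls is a classical subject. It includes sum-up rounding [8], higher-order estimates for piecewise constant controls [9], and regularization of chattering [10]. These results bound a state or cost error, with constants that depend on the vector field and the horizon. Their rates for a fixed system can be better than $1/N$. Our bounds are uniform over a class of systems and preserve the target and the arrival time. We are not aware of earlier sharp bounds of this kind.

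Several of our tools are borrowed. Positivity of the costate of a monotone system is standard (cf. [6]), and we combine it with the integration by parts behind Hardy's lemma. Averaging over shifted grids is the shifting technique of [11]. The logarithmic lower bound adapts the method of Roth [12] and Halász [13] from discrepancy theory. Lemma 2 is related to the nonnegative discrepancy of Hammersley points [14] and to discrepancy for general measures, for which [15] gives the order $(\log N)^{3/2}/N$ in the plane. We prove the version we need directly.

*Outline of the Paper.* Section II collects background. Section III states the problem and the results, which are proved in Section IV. Section V gives two applications. Two auxiliary lemmas are proved in the appendices.

## II. Preliminaries

We study
$$\dot x=f(x,u),\qquad x(0)=x_0, \tag{1}$$
on a product of open intervals $\mathcal D\subseteq\mathbb R^n$. An *input* is a measurable function $u:[0,\infty)\to[0,M]$, and its *energy* is $\|u\|_1=\int_0^\infty u\,dt$. The solution of (1) is $\phi(t,x_0,u)$. We write $b=\partial_uf$, and $|S|$ for the Lebesgue measure of a set $S$.

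### A. Koopman Operator

The Koopman semigroup of the unforced system maps an observable $g$ to $g\circ\phi(t,\cdot,0)$. Let $x^*$ be an exponentially stable equilibrium with Jacobian $J$ and basin of attraction $\mathcal B$. If $f(\cdot,0)\in C^2$, there is a $C^1$ map $H:\mathcal B\to\mathbb R^n$ with $H(x^*)=0$, $\partial_xH(x^*)=I$ and $H(\phi(t,x,0))=e^{Jt}H(x)$. This is Hartman's linearization theorem extended to the basin [16].

Let $w$ be a left eigenvector of $J$ for a real eigenvalue $\lambda_1<0$ of largest real part. The *dominant eigenfunction* $s_1=w^TH$ satisfies $s_1(x^*)=0$, $\nabla s_1(x^*)=w$ and
$$s_1(\phi(t,x,0))=e^{\lambda_1t}s_1(x). \tag{2}$$
The level sets of $|s_1|$ are the *isostables* [17]. We set $\mathcal B_\varepsilon=\{x\in\mathcal B:|s_1(x)|\le\varepsilon\}$.

### B. Monotone Systems

We write $x\succeq y$ for the componentwise order, $x\succ y$ if also $x\ne y$, and $x\gg y$ if all inequalities are strict. Other orthants are handled by changing signs of coordinates. A function is *increasing* if it preserves $\succeq$. A matrix is *Metzler* if its off-diagonal entries are nonnegative.

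We use the comparison principle [18], [19] in the following form. Let $F,\tilde F$ be measurable in $t$ and $C^1$ in $x$, with locally bounded values and Jacobians, and let $\partial_x\tilde F$ be Metzler. Their solutions satisfy
$$\tilde x(t)-x(t)=\Psi(t,0)\big(\tilde x(0)-x(0)\big)+\int_0^t\Psi(t,s)\,(\tilde F-F)(s,x(s))\,ds. \tag{3}$$
Here $\Psi$ is the transition matrix of the Metzler matrix $\int_0^1\partial_x\tilde F(t,x+\theta(\tilde x-x))\,d\theta$, so it is nonnegative and invertible. In particular, ordered vector fields and initial states give ordered solutions.

## III. Convergence to an Isostable with Arbitrary Inputs

### A. Problem Formulation and Discussion

We make the following assumptions.

- **A1.** $f$ is $C^2$ near $\mathcal D\times[0,M]$, and all solutions exist and remain in $\mathcal D$ for $t\ge0$.
- **A2.** $x^*\in\mathcal D$ is an exponentially stable equilibrium of the unforced system.
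- **A3.** The system is monotone: $\partial_xf$ is Metzler and $b\succeq0$ on $\mathcal D\times[0,M]$.
- **A4.** $\nabla s_1\gg0$ on $\mathcal B$, and $s_1$ extends to a continuous increasing map $\mathcal D\to[-\infty,\infty]$ that is infinite outside $\mathcal B$.
- **A5.** $f(x,\mu)\succ f(x,\nu)$ whenever $M\ge\mu>\nu\ge0$.

These follow A1–A5 of [1], without diagonalizability of $J$. We have added the amplitude bound, the product form of $\mathcal D$ and the continuity of the extension. Appendix A shows that this continuity is automatic when switching to the uppermost attractor. Assumption A6 of [1], which allows only single pulses, is dropped.

*Problem 1.* Let $\varepsilon>0$, $E>0$ and $s_1(x_0)<-\varepsilon$. Define
$$\mathcal T(u)=\inf\{t\ge0:s_1(\phi(t,x_0,u))\ge-\varepsilon\}.$$
Find $\mathcal T^*(E)=\inf\{\mathcal T(u):\|u\|_1\le E\}$, where $u$ ranges over all inputs.

By A4, $\mathcal T(u)$ is the first time at which the trajectory enters $\mathcal B_\varepsilon$. To compare inputs we need one more hypothesis, which limits how fast the effect of a dose fades.

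**Definition 1.** A number $L>0$ is a *decay rate* on $X\subseteq\mathcal D$ if
$$\partial_xf(x,\nu)\,b(x,\mu)-\partial_xb(x,\mu)\,f(x,\nu)+L\,b(x,\mu)\succeq0 \tag{4}$$
for all $x\in X$ and $\mu,\nu\in[0,M]$.

We only use (4) on the compact set
$$X_T=\{x:\ \phi(t,x_0,0)\preceq x\preceq\phi(t,x_0,M)\text{ for some }t\in[0,T]\}.$$
If $f=f_0(x)+ue_1$, every positive upper bound for $-\partial f_1/\partial x_1$ is a decay rate. More generally, a decay rate on $X_T$ exists whenever each component of $b$ is either identically zero or everywhere positive. In the first case that component of (4) follows from A3, and in the second it holds for large $L$ by compactness. Any number larger than a decay rate is also a decay rate.

### B. A Solution by a Static Program over Pulse Trains

Let $\mathcal P_N$ be the set of inputs of the form
$$v=\sum_{i=1}^N\mu_i\mathbf 1_{[t_i,\,t_i+\tau_i)},\qquad \mu_i\in[0,M],\quad t_i,\tau_i\ge0.$$
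Pulses may overlap, provided that $v\le M$. Put $\tau=\max_i(t_i+\tau_i)$ and extend the pulse control function of [1] by $r(x_0,v)=s_1(\phi(\tau,x_0,v))$. The static program is
$$
\begin{aligned}
\gamma_N(E)=\min_{v\in\mathcal P_N}\ \ &\tau+\frac1{|\lambda_1|}\ln\frac{|r(x_0,v)|}{\varepsilon}\\
\text{subject to}\ \ &-\infty<r(x_0,v)\le-\varepsilon,\qquad \sum_i\mu_i\tau_i\le E,
\end{aligned}\tag{5}
$$
with $\gamma_N(E)=\infty$ if it is infeasible. Given $L$ and $T$, define
$$\Delta_N=\frac{MLT^2}{N}\log_2\frac{4N}{LT},\qquad
\Phi_N=\frac{MN}{L}\ln\Big(1+\frac{E}{MT}\big(e^{LT/N}-1\big)\Big).$$

**Theorem 1.** *Consider Problem 1 under A1–A5, and let $N\ge1$.*

*(i) The value $\gamma_N(E)$ is the infimum of $\mathcal T(v)$ over $v\in\mathcal P_N$ with $\|v\|_1\le E$, and it is attained if finite. On the feasible set, the objective of (5) is nonincreasing in each $\mu_i$ and $\tau_i$. Every minimizer either spends the whole budget or equals $M$ on $[0,\gamma_N(E))$.*

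*Suppose in addition that $\mathcal T^*(E)<T$ and that $L$ is a decay rate on $X_T$.*

*(ii) If $N\ge2LT\ge2$, then*
$$\gamma_N(E+7\Delta_N)\le\mathcal T^*(E)\le\gamma_N(E).$$

*(iii) If each component of $f$ is convex in $u$, then for every $N\ge1$*
$$\gamma_{N+1}(\Phi_N)\le\mathcal T^*(E)\le\gamma_{N+1}(E).$$

Part (i) and its proof remain valid if we impose $t_1=0$. For $N=1$ this gives [1, Theorem 1] with magnitudes bounded by $M$, and it identifies the active constraint. Parts (ii) and (iii) bound the unrestricted optimum from both sides by static programs. Any $T$ larger than the convergence time of a known input of energy at most $E$ can be used.

For $d=E/(MT)\le1$, Hoeffding's lemma and a Taylor expansion give
$$\Phi_N\le E+\frac{MLT^2}{8N},\qquad \Phi_N=E\Big(1+\frac{(1-d)LT}{2N}\Big)+O(N^{-2}). \tag{6}$$

As in [1], a value of $r$ is computed from one trajectory and a Laplace average. Program (5) has $3N$ variables and is in general nonconvex. We make no claim about the cost of solving it globally.

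### C. How Rich Are Pulse Trains?

Theorem 1 rests on a statement about whole trajectories, in which the train does not depend on the system.

**Proposition 1.** *Fix $L,M,T,N$ and an input $u$ with $\|u\|_1\le E$. There exist trains that vanish after time $T$, depend only on these data, and satisfy:*

*(a) $v\in\mathcal P_N$ and $\|v\|_1\le E+7\Delta_N$, provided that $N\ge2LT\ge2$;*

*(b) $\hat v\in\mathcal P_{N+1}$ takes only the values $0$ and $M$, and $\|\hat v\|_1\le\Phi_N$.*

*For every system satisfying A1 and A3, and every $x_0$ such that $L$ is a decay rate on $X_T$,*
$$\phi(t,x_0,v)\succeq\phi(t,x_0,u)\qquad\text{for all }t\in[0,T].$$
*The same inequality holds for $\hat v$ if $f$ is convex in $u$.*

Both budgets are sharp over the class.

**Theorem 2.** *Fix $L,M,T>0$ and $N\ge1$. In each case below there are a bistable system satisfying A1–A5, with decay rate $L$ on $\mathcal D$, and a state $x_0$ with $s_1(x_0)=-\infty$, such that for every $\varepsilon>0$ we have $\mathcal T^*(E)<T$ and the stated conclusion.*

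*(i) If $N\ge2LT\ge2$ and $E=MT/2$, then $\gamma_N(E+10^{-6}\Delta_N)>T$.*

*(ii) If $0<E<MT$ and $0<E'<\Phi_N$, then $\gamma_N(E')=\infty$. This system is planar and convex in $u$.*

The systems depend on the data, and the dimension in (i) grows with $N$. For $N\ge2$ and $E<MT$, the worst-case budget needed by $N$ pulses in the convex class thus lies between $\Phi_N$ and $\Phi_{N-1}$. Moreover, $\Phi_1/E\to1/d$ as $LT\to\infty$ with $d$ fixed. Hence a single pulse can need arbitrarily many times the energy of a general input.

## IV. Proof of the Main Results

### A. Upper Bounds

A *profile* is a measurable map $\alpha:[0,T]\times(0,M)\to[0,1]$ that is nonincreasing in its second argument. It defines the vector field
$$f_\alpha(t,x)=f(x,0)+\int_0^M\alpha(t,\mu)\,b(x,\mu)\,d\mu=\int f(x,\nu)\,d\pi_t(\nu), \tag{7}$$
where $\pi_t$ is the probability measure on $[0,M]$ with $\pi_t((\mu,M])=\alpha(t,\mu)$ for almost every $\mu$. An input $u$ corresponds to the profile $\mathbf 1_{\{u(t)>\mu\}}$.

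The field $f_\alpha$ has a Metzler Jacobian and lies between $f(\cdot,0)$ and $f(\cdot,M)$. By (3), its solution $x_\alpha$ from $x_0$ exists on $[0,T]$ and stays in $X_T$.

**Lemma 1.** *Assume A1 and A3, and let $L$ be a decay rate on $X_T$. Let $\alpha,\beta$ be profiles such that, for almost every $\mu$,*
$$W(t,\mu):=\int_0^te^{Ls}(\beta-\alpha)(s,\mu)\,ds\ge0\qquad\text{for all }t\in[0,T].$$
*Then $x_\beta(t)\succeq x_\alpha(t)$ on $[0,T]$.*

*Proof.* Fix $t'\in[0,T]$ and a vector $c\succeq0$. For $\theta\in[0,1]$, let $F_\theta$ and $x_\theta$ be the field and solution of the profile $(1-\theta)\alpha+\theta\beta$. Let $p$ solve
$$\dot p=-\partial_xF_\theta(t,x_\theta)^Tp,\qquad p(t')=c.$$
The Metzler property gives $p\succeq0$ on $[0,t']$, so $\sigma(t,\mu):=p(t)^Tb(x_\theta(t),\mu)\ge0$. The variational equation gives
$$\frac d{d\theta}c^Tx_\theta(t')=\int_0^M\!\!\int_0^{t'}\sigma\,(\beta-\alpha)\,dt\,d\mu. \tag{8}$$
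By (7), $F_\theta$ is an average of the fields $f(\cdot,\nu)$. Averaging (4) over $\nu$ therefore yields
$$\partial_t\sigma=-p^T\big(\partial_xF_\theta\,b-\partial_xb\,F_\theta\big)\le L\sigma .$$
Thus $k=e^{-Lt}\sigma$ is nonnegative, absolutely continuous and nonincreasing in $t$. The inner integral in (8) equals
$$k(t',\mu)W(t',\mu)-\int_0^{t'}W\,\partial_tk\,dt\ge0 .$$
Integrating over $\theta$ gives $c^Tx_\beta(t')\ge c^Tx_\alpha(t')$. ∎

The next lemma rounds all amplitude levels at once.

**Lemma 2.** *Let $F_0=0,F_1,\dots,F_m$ be functions on $\mathbb R$ such that each $F_k-F_{k-1}$ is nonincreasing, equals $1$ on $(-\infty,0)$, and equals $0$ on $[M,\infty)$. There are integer-valued functions $C_0=0,C_1,\dots,C_m$ with the same properties and*
$$0\le C_k-F_k\le1+\lceil\log_2m\rceil .$$

*Proof.* Start with $C_0=0$ and $C_m=\lceil F_m\rceil$, whose errors lie in $[0,1]$. We fill in the other indices by bisection.

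Suppose that integer-valued $C_i$ and $C_k$ have been constructed, that $C_k-C_i$ is nonincreasing, and that both errors lie in $[0,B]$ and vanish outside $[0,M)$. For $i<j<k$ and $\nu\in\mathbb R$, define
$$\Gamma_\nu(\mu)=\lceil F_j(\nu)\rceil+\begin{cases}C_i(\mu)-C_i(\nu),&\mu\le\nu,\\ C_k(\mu)-C_k(\nu),&\mu\ge\nu,\end{cases}\qquad C_j=\sup_\nu\Gamma_\nu .$$
Taking $\nu=\mu$ gives $C_j\ge F_j$.

The function $\Gamma_\nu-C_i$ is nonincreasing. For $\mu\le\nu$ it equals $\lceil F_j(\nu)\rceil-C_i(\nu)$, which is at most $j-i$ because $F_j\le C_i+j-i$. Likewise $C_k-\Gamma_\nu$ is nonincreasing, and for $\mu\ge\nu$ it equals $C_k(\nu)-\lceil F_j(\nu)\rceil\ge0$.

Taking the supremum over $\nu$, we see that $C_j$ is integer-valued, that $C_j-C_i$ and $C_k-C_j$ are nonincreasing, and that $C_j\le\min\{C_i+j-i,\,C_k\}$. The last inequality forces $C_j=F_j$ outside $[0,M)$.

It remains to bound the error. Since $F_j-F_i$ and $F_k-F_j$ are nonincreasing,
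$$
\begin{aligned}
\Gamma_\nu(\mu)&\le1+(F_j-F_i)(\nu)+C_i(\mu)\le F_j(\mu)+B+1&&(\mu\le\nu),\\
\Gamma_\nu(\mu)&\le1-(F_k-F_j)(\nu)+C_k(\mu)\le F_j(\mu)+B+1&&(\mu\ge\nu).
\end{aligned}
$$
So each round of bisection adds at most $1$ to the error, and $\lceil\log_2m\rceil$ rounds reach every index. ∎

*Proof of Proposition 1.* (a) Divide $[0,T)$ into $\lceil LT\rceil$ blocks of equal length $\ell\le1/L$, and put $m=\lfloor N/\lceil LT\rceil\rfloor$. Since $N\ge2LT\ge2$,
$$m\ge\frac N{4LT},\qquad B:=1+\lceil\log_2m\rceil\le\log_2\frac{4N}{LT}.$$

Consider one block, with time measured from its left end. Split it into cells $[\theta_{k-1},\theta_k)$, $k=1,\dots,m$, on each of which $e^{Lt}$ has integral
$$q=\frac{e^{L\ell}-1}{Lm}\le\frac{(e-1)\ell}m.$$
Apply Lemma 2 to $F_k(\mu)=q^{-1}\int_0^{\theta_k}e^{Lt}\mathbf 1_{\{u>\mu\}}dt$. There is $v_k\in[0,M]$ such that $(C_k-C_{k-1})(\mu)=\mathbf 1_{\{v_k>\mu\}}$ for all $\mu\ne v_k$. Set $v=v_k$ on the $k$th cell.

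For almost every $\mu$, the function
$$W(t,\mu)=\int_0^te^{Ls}\big(\mathbf 1_{\{v>\mu\}}-\mathbf 1_{\{u>\mu\}}\big)ds$$
equals $q(C_k-F_k)(\mu)$ at $t=\theta_k$. It is monotone on each cell, because $\mathbf 1_{\{v>\mu\}}$ is constantly $0$ or $1$ there. Hence $0\le W\le qB$ on the block.

The integral in Lemma 1 is a positive combination of such block integrals, so the trajectories are ordered. The extra energy on one block is
$$\int_0^M\Big(e^{-L\ell}W(\ell,\mu)+L\int_0^\ell e^{-Lt}W(t,\mu)\,dt\Big)d\mu\le MqB .$$
In total there are at most $N$ cells, and the extra energy is at most $(e-1)MTB/m\le4(e-1)\Delta_N<7\Delta_N$.

(b) Let $\alpha(t)=u(t)/M$, viewed as a profile that does not depend on $\mu$. If $f$ is convex in $u$, then
$$f(x,u(t))\preceq(1-\alpha(t))f(x,0)+\alpha(t)f(x,M)=f_\alpha(t,x),$$
so $\phi(t,x_0,u)\preceq x_\alpha(t)$ by (3).

Put $\ell=T/N$ and choose $\theta\in(0,\ell)$. The points $\theta+k\ell$, $k=0,\dots,N-1$, cut $[0,T)$ into $N+1$ cells. For a cell $I$ with left end $t_I$, let
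$$A_I=L\int_Ie^{L(t-t_I)}\alpha\,dt\le e^{L|I|}-1 .$$
Let $\hat v=M$ on the initial part of $I$ of length $L^{-1}\ln(1+A_I)\le|I|$, and $\hat v=0$ on the rest of $I$. With $\beta=\hat v/M$, the function $W$ of Lemma 1 vanishes at all cell endpoints. On each cell it is first nondecreasing and then nonincreasing. Hence $W\ge0$ and $\phi(t,x_0,\hat v)\succeq x_\alpha(t)$.

We now choose $\theta$. Extend $\alpha$ from $[0,T)$ periodically and put $A(s)=L\int_0^\ell e^{Lt}\alpha(s+t)\,dt$. Interior cells have $A_I=A(t_I)$. The first cell $I'$ and the last cell $I''$ satisfy
$$(1+A_{I''})(1+A_{I'})\le1+A_{I''}+e^{L|I''|}A_{I'}=1+A(t_{I''}).$$
Therefore
$$\|\hat v\|_1\le\frac ML\sum_{k=0}^{N-1}\ln\big(1+A(\theta+k\ell)\big).$$
The mean of the right side over $\theta\in(0,\ell)$ is $\frac{MN}{LT}\int_0^T\ln(1+A)\,ds$. Since $\frac1T\int_0^TA\,ds\le(e^{L\ell}-1)E/(MT)$, Jensen's inequality bounds this mean by $\Phi_N$. So some $\theta$ gives $\|\hat v\|_1\le\Phi_N$. ∎

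*Proof of Theorem 1.* (i) Suppose that $\mathcal T(v)<\infty$. Then $s_1=-\varepsilon$ at time $\mathcal T(v)$, and comparison with the unforced motion gives
$$s_1(\phi(t,x_0,v))\ge-\varepsilon e^{\lambda_1(t-\mathcal T(v))}>-\varepsilon\qquad\text{for }t>\mathcal T(v).$$
So every feasible point of (5) has $\tau\le\mathcal T(v)$, and by (2) its objective equals $\mathcal T(v)$.

Conversely, take $v\in\mathcal P_N$ with $\|v\|_1\le E$ and $\mathcal T(v)<\infty$. Cut it off at time $\mathcal T(v)$, replacing later pulses by null pulses at time $0$. The resulting train has the same convergence time and is feasible for (5). This identifies the value. Monotonicity of the objective follows because $\mathcal T$ is nonincreasing in the input.

Along a minimizing sequence all parameters are bounded, so a subsequence converges. The inputs converge in $\mathbb L_1$ to some $v\in\mathcal P_N$ with $\|v\|_1\le E$, and the trajectories converge locally uniformly. Continuity of $s_1$ gives $\mathcal T(v)\le\gamma_N(E)$, so the minimum is attained.

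Now let $v$ be a minimizer with $\|v\|_1<E$ that is not identically $M$ on $[0,\gamma)$, where $\gamma=\gamma_N(E)$. We construct $v'\in\mathcal P_N$ within the budget, with $v'\ge v$ and $v'>v$ on a subinterval of $[0,\gamma)$:

- If $v=0$, take a small pulse at time $0$.
- If $0<\max v<M$, multiply $v$ by a factor slightly above $1$.
- Otherwise $v$ jumps between $M$ and a smaller value at some time in $(0,\gamma)$. Move all pulse endpoints located at that time slightly toward the side of the smaller value.

By (3) and A5, $\phi(\gamma,x_0,v')\succ\phi(\gamma,x_0,v)$. By A4, $s_1(\phi(\gamma,x_0,v'))>-\varepsilon$. Hence $\mathcal T(v')<\gamma$, a contradiction.

(ii), (iii) The right-hand inequalities follow from (i). For the left-hand ones, take any input $u$ with $\|u\|_1\le E$ and $\mathcal T(u)<T$. Since $s_1$ is increasing, the corresponding train from Proposition 1 reaches the target no later than $u$ does. Apply (i) with the enlarged budget and take the infimum over $u$. ∎

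### B. Lower Bounds

Rescaling time and input, we assume $L=M=1$. Both parts of Theorem 2 use a switch that flips only if certain filtered versions of the input stay high for long enough.

**Lemma 3.** *Let $g_1,\dots,g_K:[0,1]\to[0,1]$ be smooth, with $g_j(0)=0$ and $g_j'>0$. Let $\pi$ be a probability measure on $[0,1]$ with mean $d>0$, put $y_j^0=\int g_j\,d\pi$, and let $0<2\eta<\min\{T,y_1^0\}$. The equations*
$$\dot y_j=-y_j+g_j(u),\qquad y_j(0)=y_j^0,$$
*can be completed by one scalar equation, not containing $u$, to a bistable system on $\mathbb R^{K+1}$ with the following properties.*

*(a) A1–A5 hold, $s_1=-\infty$ outside $\mathcal B$, and $1$ is a decay rate everywhere.*

*(b) Some input of energy $dT$ reaches $\{s_1\ge0\}$ before time $T$.*

*(c) If an input $v$ with $\int_0^\infty g_j(v)\,dt\le T$ for all $j$ brings the state into $\mathcal B$, then*
$$\mathcal G=\{t\ge0:\ y_j(t)>y_j^0-2\eta\text{ for all }j\}$$
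*satisfies $|\mathcal G|\ge T-(3+T)\eta$.*

*Proof.* Choose smooth nondecreasing $\chi_j$ equal to $0$ on $(-\infty,y_j^0-2\eta]$ and to $1$ on $[y_j^0-\eta,\infty)$. Put $\xi_1=T-2\eta$, $\xi_2=T-\eta$, and
$$G(y)=\prod_j\chi_j(y_j)+\frac\eta K\sum_jy_j,\qquad Q(z)=-z(z-\xi_1)(z-\xi_2).$$
Then $G(0)=0$ and $\nabla G\gg0$. Add the equation
$$\dot z=\kappa Q(z)+G(y),\qquad z(0)=0,$$
where $\kappa>0$ is so small that $\kappa|Q'(\xi_2)|<1$ and $\kappa\max_{[0,\xi_2]}|Q|<\eta/T$. The stable equilibria are $(0,0)$ and $x^*=(0,\xi_2)$.

(a) A1–A3 and A5 are immediate. With $L=1$, the left side of (4) is $\big(0,\sum_j\partial_jG(y)\,g_j'(\mu)\big)\succeq0$. The dominant eigenvalue is $\lambda_1=\kappa Q'(\xi_2)$, with left eigenvector $(\nabla G(0)/(1+\lambda_1),1)\gg0$. Every point with $y\succeq0$ and $z\ge\xi_2$ lies in $\mathcal B$. So Lemma 4 in Appendix A gives A4, with $s_1=-\infty$ outside $\mathcal B$.

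(b) On $[0,T)$, take an input of period $T/m$ whose values have distribution $\pi$ over each period, and set it to zero afterwards. Its energy is $dT$. On $[0,T]$, the primitive of $g_j(u)-y_j^0$ is bounded by $T/m$, so integration by parts gives $|y_j-y_j^0|\le2T/m$. For large $m$ we get $G(y)\ge1$ on $[0,T]$, and hence $\dot z>1-\eta/T$ until $z=\xi_2$. This value is reached before time $T$, at a state $x\succeq x^*$.

(c) We have $y\succeq0$ and $z\ge0$, and $Q\le0$ on $[0,\xi_1]$. If $\int_0^\infty G(y)\,dt<\xi_1$, then $z<\xi_1$ forever. The same holds if $v$ is cut off at any time, since this only lowers $y$. In that case the state never enters $\mathcal B$.

Now $\int_0^\infty y_j\,dt=y_j^0+\int_0^\infty g_j(v)\,dt\le1+T$. Entering $\mathcal B$ therefore requires
$$T-2\eta\le\int_0^\infty G(y)\,dt\le|\mathcal G|+\eta(1+T).\qquad∎$$

*Proof of Theorem 2.* (i) Apply Lemma 3 with $K$ large, $\eta=1/K$, $\pi$ uniform, and functions satisfying
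$$g_j((j-1)\eta)\le\eta,\qquad g_j(j\eta)\ge1-\eta .$$
Then $d=1/2$ and $y_j^0\ge1-(j+1)\eta$. Suppose that $v\in\mathcal P_N$ brings the state into $\mathcal B$ by time $T$. We bound its energy from below, and may assume that $v=0$ after time $T$.

*Step 1: every level is maintained.* For $t\ge T$ we have $y_1(t)\le e^{-(t-T)}$, while $y_1>1-4\eta$ on $\mathcal G$. Together with Lemma 3(c), this gives
$$|[0,T]\setminus\mathcal G|\le\delta_0:=(3+T)\eta-\ln(1-4\eta).$$
For large $K$ we have $\delta_0<T$. Each $y_j$ is $1$-Lipschitz, so $y_j\ge y_j^0-2\eta-\delta_0$ on $[0,T]$.

For $\mu\in[0,1]$, let $Y(t,\mu)$ solve $\partial_tY=-Y+\mathbf 1_{\{v>\mu\}}$ with $Y(0,\mu)=1-\mu$. We claim that
$$Z(t,\mu):=Y(t,\mu)-(1-\mu)\ge-\delta\quad\text{on }[0,T]\times[0,1],\qquad\delta:=\delta_0+6\eta. \tag{9}$$
For $\mu>1-\eta$ this follows from $Y\ge0$. Otherwise choose $j$ with $(j-2)\eta<\mu\le(j-1)\eta$. Then $g_j(u)\le\eta+\mathbf 1_{\{u>\mu\}}$ for all $u\in[0,1]$. Hence $y_j^0\le\eta+1-\mu$ and $y_j(t)\le\eta+Y(t,\mu)$. Since also $y_j^0\ge1-\mu-3\eta$, (9) follows.

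Integrating the equation for $Z$ gives
$$\|v\|_1-\frac T2=\int_0^1Z(T,\mu)\,d\mu+\int_0^T\!\!\int_0^1Z\,d\mu\,dt\ge\int_0^T\!\!\int_0^1(Z+\delta)\,d\mu\,dt-(1+T)\delta. \tag{10}$$

*Step 2: few jumps force a surplus.* Let $p$ be the least integer with $2^p\ge32N/T$, and put $\rho=(p-1)2^{-p}/384$. The train has at most $2N$ jumps. So at least half of the $\lfloor T\rfloor$ intervals $(k,k+1)\subset[0,T]$ contain at most $4N/\lfloor T\rfloor\le2^{p-2}$ jumps. There are at least $T/4$ such intervals. On one of them, set
$$\omega=\frac{e^{t-k}-1}{e-1},\qquad W(\omega,\mu)=\frac{e^{t-k}Z(t,\mu)+e\delta}{e-1}.$$
Then $W\ge0$ and $\partial_\omega W=\mathbf 1_{\{v>\mu\}}-1+\mu$. Lemma 5 in Appendix B and the bound $(e/(e-1))^2<3$ give
$$\rho\le\iint W\,d\omega\,d\mu\le3\int_k^{k+1}\!\!\int_0^1(Z+\delta)\,d\mu\,dt+2\delta .$$

Insert this in (10). As $K\to\infty$ we have $\delta\to0$, so
$$\|v\|_1\ge T/2+T\rho/12-o(1)$$
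uniformly in $v$. Since $2^p<64N/T$ and $p-1\ge\log_2(4N/T)$, we have $T\rho/12\ge\Delta_N/294912$. For large $K$, it follows that $\|v\|_1>T/2+10^{-6}\Delta_N$.

In particular $v=0$ fails, so $s_1(x_0)=-\infty$. Lemma 3(b) gives $\mathcal T^*(T/2)<T$, and Theorem 1(i) gives $\gamma_N(T/2+10^{-6}\Delta_N)>T$.

(ii) Let $d=E/T$ and take $\eta<\min\{d/3,T/2\}$. Apply Lemma 3 with $K=1$, with $\pi$ giving mass $d$ to $1$ and mass $1-d$ to $0$, and with
$$g(u)=\frac{e^{ku}-1}{e^k-1},$$
where $k$ is so large that $g(1-\eta)\le\eta$. The system is planar and convex in $u$, and $y^0=d$.

Let $v\in\mathcal P_N$ have energy at most $E'$. Then $\int g(v)\,dt\le\|v\|_1<\Phi_N\le T$. Since $v$ has at most $N$ upward jumps, $S=\{v>1-\eta\}$ is a union of at most $N$ intervals. Also $|S|\le E'/(1-\eta)$.

Let $\dot Y=-Y+\mathbf 1_S$ with $Y(0)=d$. From $g(v)\le\eta+\mathbf 1_S$ we get $y\le\eta+Y$. Hence $\mathcal G\subseteq\{Y>c\}$, where $c=d-3\eta$. Define
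$$V(t)=\big|\{s\in[0,t]:Y(s)>c\}\big|+\ln\frac{\max\{Y(t),c\}}c,\qquad\psi_c(a)=\ln\Big(1+\frac{e^a-1}c\Big).$$
The function $V$ is constant on each interval outside $S$. Consider a component of $S$ of length $a$, and let $\zeta\in[c,1]$ be the value of $\max\{Y,c\}$ at its start. At its end, $\max\{Y,c\}\le1-(1-\zeta)e^{-a}$. So $V$ increases by at most
$$a+\ln\frac{1-(1-\zeta)e^{-a}}\zeta=\psi_\zeta(a)\le\psi_c(a).$$
Because $c<1$, the function $\psi_c$ is increasing and concave, with $\psi_c(0)=0$. Summing over the components gives
$$|\mathcal G|\le\ln\frac dc+N\psi_c\Big(\frac{E'}{(1-\eta)N}\Big).$$
As $\eta\to0$, the right side tends to $N\psi_d(E'/N)<N\psi_d(\Phi_N/N)=T$. For small $\eta$ it is therefore below $T-(3+T)\eta$.

By Lemma 3(c), no such $v$ ever brings the state into $\mathcal B$. Thus $s_1(x_0)=-\infty$ and $\gamma_N(E')=\infty$, while $\mathcal T^*(E)<T$ by Lemma 3(b). ∎

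The last proof also works with $g(u)=u$ if trains take only the values $0$ and $M$. For on–off actuators, the budget $\Phi_N$ is therefore sharp, up to one pulse, already for additive inputs.

## V. Applications

### A. Switching the Generalized Repressilator

The eight-species model used in [1] is
$$\dot x_1=h(x_8)-x_1+u,\qquad\dot x_i=h(x_{i-1})-x_i\quad(i=2,\dots,8),\qquad h(s)=1+\frac{40}{1+s^2}.$$
On $\mathbb R^8_{>0}$ it is monotone for the order that reverses the even coordinates. It has three equilibria: a symmetric one, and two stable ones whose coordinates alternate between $10\pm\sqrt{79}$. The target $x^*$ is the greatest of the three.

Take a point whose odd coordinates are at least $41$ and whose even coordinates are at most $1$. It lies above $x^*$ and satisfies $f(x,0)\preceq0$ in this order. Its trajectory therefore decreases to an equilibrium [19], which must be $x^*$. The Jacobian at $x^*$ is irreducible, so we can take $\nabla s_1(x^*)\gg0$, and Lemma 4 gives A4. The input is additive, and $L=1$ is a decay rate on the whole state space.

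With $M=10$, $T=20$ and $E=100$, (6) gives $\Phi_N\le100+500/N$. Every input of duration $20$ and energy $100$ is thus matched or outrun by $21$ on–off pulses of total energy at most $125$, and by $51$ pulses of total energy at most $110$.

### B. Uncertain Parameters and Cell Populations

Consider any family of systems and initial states satisfying A1–A5, with a common decay rate $L$ on their sets $X_T$. Suppose that one input of energy $E$ brings every member to its own target by time $T$. The trains in Proposition 1 do not depend on the system. For $N\ge2LT\ge2$, a single train of $N$ pulses with energy at most $E+7\Delta_N$ therefore does the same and delays no member. If all members are convex in $u$, then $N+1$ pulses and energy $\Phi_N$ suffice. Unlike the bounds in [4], this requires no ordering of the uncertain parameters.

## VI. Conclusion

For monotone systems satisfying A1–A5 and admitting a decay rate, the Koopman static program over pulse trains bounds the minimum convergence time over all bounded inputs from both sides. The worst-case extra energy is of order $(\log N)/N$ in general, and it is known up to one pulse for vector fields convex in the input. We have not determined the best constant in the general case, and we have not treated systems without a finite decay rate.

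## Appendix A. Assumption A4 Holds for the Uppermost Attractor

**Lemma 4.** *Assume A1–A3 and $\nabla s_1(x^*)\gg0$. Suppose that for every $x\in\mathcal D$ there is $y\in\mathcal B$ with $y\gg x$. Then A4 holds with $s_1=-\infty$ outside $\mathcal B$.*

*Proof.* Write $\phi_t=\phi(t,\cdot,0)$. By (2),
$$\nabla s_1(x)^T=e^{-\lambda_1t}\,\nabla s_1(\phi_t(x))^T\,\partial_x\phi_t(x).$$
For large $t$ the gradient on the right is strictly positive, and $\partial_x\phi_t$ is nonnegative and invertible. Hence $\nabla s_1\gg0$ on $\mathcal B$.

A point of $\mathcal D$ above a point of $\mathcal B$ lies between two points of $\mathcal B$, so it belongs to $\mathcal B$ by comparison. In particular, $\mathcal B$ contains the segment between any two of its ordered points. The extension by $-\infty$ is therefore increasing.

For continuity, suppose that $z_k\to z\in\mathcal D$ and $s_1(z_k)\ge-C$ for some $C>0$. We must show that $z\in\mathcal B$. Choose a closed cube $\mathcal C\subset\mathcal B$ with center $x^*$ and half-width $\delta$. Let $a_j$ be the point $x^*+\eta\mathbf 1$ with its $j$th coordinate replaced by $x_j^*-\delta$. Since $s_1(x^*-\delta e_j)<0$, we can fix $\eta\in(0,\delta)$ with $s_1(a_j)<-\eta$ for all $j$.

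Take $y\in\mathcal B$ with $y\gg z$. Choose $t$ with $\phi_t(y)\preceq x^*+\eta\mathbf 1$ and $Ce^{\lambda_1t}\le\eta$. For large $k$,
$$\phi_t(z_k)\preceq x^*+\eta\mathbf 1,\qquad s_1(\phi_t(z_k))\ge-\eta .$$
The second inequality excludes $\phi_t(z_k)\preceq a_j$ for every $j$. Together with the first, this gives $\phi_t(z_k)\in\mathcal C$. Hence $\phi_t(z)\in\mathcal C$ and $z\in\mathcal B$. ∎

## Appendix B. A One-Sided Discrepancy Bound

The proof uses the Riesz product of Halász [13]. Since $W$ is nonnegative, the test function only needs to be bounded from above.

**Lemma 5.** *Let $p\ge2$ be an integer, and let $v:[0,1]\to[0,1]$ be piecewise constant with at most $2^{p-2}$ jumps. Let $W\ge0$ be bounded and measurable on $[0,1]^2$, with*
$$W(\omega,\mu)=W(0,\mu)+\int_0^\omega\big(\mathbf 1_{\{v(s)>\mu\}}-1+\mu\big)ds .$$
*Then $\iint W\ge(p-1)2^{-p}/384$.*

*Proof.* For a dyadic interval $I$, let $h_I$ be $-1$ on its left half, $1$ on its right half, and $0$ elsewhere. For a dyadic rectangle $R=I\times I'$, put $h_R(\omega,\mu)=h_I(\omega)h_{I'}(\mu)$.

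Call $R$ *empty* if $v(\omega)$ lies outside the interior of $I'$ for almost every $\omega\in I$. Inside an empty rectangle, $W$ is the sum of a function of $\omega$, a function of $\mu$, and $\omega\mu$. Hence
$$\iint Wh_R=|R|^2/16 . \tag{11}$$

For $0\le j\le p-2$, let $\varphi_j$ be the sum of $h_R$ over the empty dyadic rectangles of size $2^{-j}\times2^{-(p-j)}$. The jumps of $v$ cut the $2^j$ dyadic intervals of length $2^{-j}$ into at most $2^j+2^{p-2}\le2^{p-1}$ pieces. Each piece makes at most one rectangle nonempty. So at least half of the $2^p$ rectangles are empty, and (11) gives
$$\iint W\varphi_j\ge2^{-p}/32 .$$

Now let $j_1<\dots<j_k$ with $k\ge2$, and put $l=j_k-j_1$. On each dyadic rectangle $R$ of size $2^{-j_k}\times2^{-(p-j_1)}$, the product $\varphi_{j_1}\cdots\varphi_{j_k}$ is either $0$ or $\pm h_R$. In the second case $R$ lies in an empty rectangle and is itself empty. By (11),
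$$\Big|\iint W\varphi_{j_1}\cdots\varphi_{j_k}\Big|\le2^{-p-l}/16 .$$

The function $\Theta=1-\prod_j(1-\varphi_j/4)$ satisfies $\Theta\le1$. In its expansion, the products with given $j_1$ and $l$ have coefficients of total absolute value $\frac1{16}(5/4)^{l-1}$. Since $W\ge0$,
$$\iint W\ge\iint W\Theta\ge\frac{(p-1)2^{-p}}{16}\Big(\frac18-\frac1{16}\sum_{l\ge1}\Big(\frac54\Big)^{l-1}2^{-l}\Big)=\frac{(p-1)2^{-p}}{384}.\qquad∎$$
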